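# Delayed bridge matching for arbitrary couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridge matching turns a joint law of two endpoints into a stochastic differential equation that transports one marginal to the other. De Bortoli et al. (2023) showed, under moment, entropy and regularity assumptions, that the joint law itself survives only when it is the static Schrödinger bridge. They left open what is preserved when the drift at time $t$ also sees the state at time $\alpha t$. For a Brownian reference, we remove all of those assumptions and answer the question. For every probability measure on $\mathbb R^d\times\mathbb R^d$ and every $\alpha\in(0,1]$, the matching equation has exactly one solution in law that reproduces the training paths on each window $[\alpha t,t]$. This solution preserves the coupling if and only if the coupling is the Schrödinger bridge. The proof rests on a renormalized least action inequality for the Föllmer drift, which holds even when all entropies and transport costs are infinite.

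## 1 Introduction

Bridge matching (Peluchetti, 2021; Shi et al., 2023) learns a transport between two distributions from paired samples. Each pair is joined by a Brownian bridge, and the drift of the bridge is regressed on the current state. The resulting diffusion has the correct marginal at every time. In inverse problems the pairing carries the information of interest, so one also needs to know whether the diffusion reproduces it.

De Bortoli et al. (2023) proved that it does so exactly when the training coupling is the static Schrödinger bridge. They also showed that every coupling is recovered if the regression is augmented with the initial point $X_0$. Two issues remain.

First, their characterization assumes finite second moments, finite differential entropies, a locally Lipschitz drift, and two-sided bounds on the conditional density of the coupling relative to the heat kernel. This excludes finite datasets, deterministic pairings and heavy tails. The proof cancels a relative entropy from both sides of an inequality, which requires that entropy to be finite.

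Second, they proposed to interpolate between the two schemes by giving the drift access to $X_{\alpha t}$. What is preserved for $0<\alpha<1$ was left as an open problem.

This paper settles both issues, with no assumption on the coupling.

- The delayed scheme is well defined and preserves the law of the whole path on each window $[\alpha t,t]$ (Proposition 1).
- For every $\alpha\in(0,1]$, it preserves the coupling if and only if the coupling is the Schrödinger bridge. Repeating the procedure, even with different delays, never returns to any other coupling (Proposition 2).
- The action of any process with the correct endpoint law exceeds that of the mixture of bridges by at least half the squared distance between the drifts, in a renormalized sense that is always meaningful (Proposition 3).

Section 2 collects background. Section 3 states the results on delayed matching, and Section 4 presents the action inequality behind them. Related work, two examples and a discussion follow in Sections 5 to 7. Complete proofs are in the appendix.

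**Notation.** Path measures are probability measures on $\mathrm C([0,1],\mathbb R^d)$. The canonical process is $X$, with filtration $\mathcal F_t=\sigma(X_s:s\le t)$. We write $\mathbb M_{0,1}$ for the law of $(X_0,X_1)$ under $\mathbb M$. We set $q_t(x,y)=(2\pi t)^{-d/2}e^{-|x-y|^2/2t}$ and $\gamma_t=t(1-t)$. The operators $\nabla$ and $\Delta$ act on the current position $z$. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The noise level is $\sigma=1$; any $\sigma>0$ reduces to this case by scaling space.

## 2 Background

**Mixtures of bridges.** Let $\Pi$ be any probability measure on $\mathbb R^d\times\mathbb R^d$, with marginals $\Pi_0,\Pi_1$ and disintegration $\Pi_0(dx)\pi_x(dy)$. Let $\mathbb P$ be the mixture of Brownian bridges with endpoint law $\Pi$. Under $\mathbb P$,
$$X_t=X_0+tU+\zeta_t,\qquad U=X_1-X_0,$$
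where $\zeta$ is a standard Brownian bridge independent of $(X_0,X_1)$. In the filtration enlarged by $X_1$, the drift of $X$ is
$$V_t=\frac{X_1-X_t}{1-t}=U-\frac{\zeta_t}{1-t}.$$
This variable need not be integrable. However, for almost every $t$, all the variables $V_t\mathbf 1_{\{|X_t|\le R\}}$ are integrable (Lemma 5). Conditional expectations of $V_t$ given a $\sigma$-field containing $\sigma(X_t)$ are therefore defined by localization. They obey the tower property and Jensen's inequality.

**Schrödinger bridges.** For arbitrary marginals there is exactly one coupling of the form
$$\Pi^\star(dx,dy)=f_0(x)\,f_1(y)\,q_1(x,y)\,\Pi_0(dx)\,\Pi_1(dy)\tag{1}$$
with $f_0,f_1$ positive and measurable. It is the unique minimizer of $\frac12\int|x-y|^2d\pi+\mathrm{KL}(\pi|\Pi_0\otimes\Pi_1)$ over couplings $\pi$ whenever this problem has a finite value (Ghosal, Nutz and Bernton, 2022, Theorem 1.3 and Corollary 2.6). We call $\Pi^\star$ the *static Schrödinger bridge*. Under the assumptions of De Bortoli et al. (2023), it agrees with their definition.

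**Doob $h$-transform.** For $0<t<1$ define
$$h_t(x,z)=\int\frac{q_{1-t}(z,y)}{q_1(x,y)}\,\pi_x(dy),\qquad \beta_t(x,z)=\nabla\log h_t(x,z).\tag{2}$$
The density of $X_t$ given $X_0=x$ under $\mathbb P$ is
$$p_t(x,z)=q_t(x,z)h_t(x,z)=\int q_{\gamma_t}\big((1-t)x+ty,z\big)\,\pi_x(dy).$$
Thus $h$ is finite, positive and smooth in $(t,z)$. Given $X_0=x$, the measure $\mathbb P$ is the $h$-transform of Brownian motion, and
$$\beta_t(X_0,X_t)=\mathbb E_{\mathbb P}[V_t\mid\mathcal F_t].$$
This is the Föllmer drift (Föllmer, 1985), and it is the drift learned by augmented bridge matching.

## 3 Delayed Bridge Matching

A *lag* is a continuous nondecreasing function $a:[0,1]\to[0,1]$ such that either $a(t)=t$ for all $t$, or $0<a(t)<t$ for all $t\in(0,1)$. The main example is $a(t)=\alpha t$ with $\alpha\in(0,1]$. Define $v^a$ by
$$v^a_t(X_{a(t)},X_t)=\mathbb E_{\mathbb P}[V_t\mid X_{a(t)},X_t],$$
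and consider the equation
$$dX_t=v^a_t(X_{a(t)},X_t)\,dt+dB_t,\qquad X_0\sim\Pi_0.\tag{3}$$
For $a(t)=t$ this is ordinary bridge matching.

**What the delay preserves.** The drift in (3) sees only two points of the path. Under $\mathbb P$, however, the path between these points is a Brownian bridge that carries no further information about $X_1$. Regressing on the two points is therefore the same as regressing on the whole window. A window can be updated from the increments of the path alone, so the mimicking theorem of Brunick and Shreve (2013) becomes applicable.

**Proposition 1.** *Let $\Pi$ be any coupling and $a$ any lag. There is exactly one path measure $\mathbb M^a$ that is the law of a weak solution of (3) and has the following property: for every $t\in[0,1]$, the window $(X_s)_{s\in[a(t),t]}$ has the same law under $\mathbb M^a$ and under $\mathbb P$.*

We call $\mathbb M^a$ the *matching of $\Pi$ with lag $a$*. Whenever (3) has uniqueness in law, $\mathbb M^a$ is simply the law of its solution. This is the case for $a(t)=t$ under the assumptions of De Bortoli et al. (2023). By Girsanov's theorem, it is also the case for every lag when $\Pi_1$ has bounded support.

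For $a(t)=\alpha t$, the proposition shows that all marginals are preserved, and so is the joint law of $(X_\alpha,X_1)$. Under either measure,
$$\mathbb E|X_\alpha-X_0|\le\int_0^\alpha\mathbb E_{\mathbb P}|V_t|\,dt+\sqrt{d\alpha}\le\alpha\,\mathbb E_{\mathbb P}|U|+3\sqrt{d\alpha}.$$
Hence $\mathrm W_1(\mathbb M^a_{0,1},\Pi)\le2\alpha\,\mathbb E_{\mathbb P}|U|+6\sqrt{d\alpha}$. If $U$ is integrable, the coupling is recovered in the limit $\alpha\to0$.

**Fixed points of delayed matching.** Our main result says that no positive $\alpha$ recovers the coupling exactly, unless ordinary bridge matching already does.

**Proposition 2.** *Let $\Pi$ be any probability measure on $\mathbb R^d\times\mathbb R^d$ and $a$ any lag. Then*
$$\mathbb M^a_{0,1}=\Pi\quad\Longleftrightarrow\quad\Pi=\Pi^\star,$$
*and in this case $\mathbb M^a=\mathbb P$.*

*More generally, let $\Pi^0=\Pi$, and let $\Pi^{i+1}$ be the endpoint law of the matching of $\Pi^i$ with some lag $a_i$. If $\Pi^m=\Pi$ for some $m\ge1$, then $\Pi=\Pi^\star$.*

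The main result of De Bortoli et al. (2023), in the precise form proved in their appendix, is the case $a(t)=t$, $m=1$, under the hypotheses listed in the introduction. Here the marginals may be singular and need not have even a logarithmic moment, and $\mathrm{KL}(\Pi|\Pi^\star)$ may be infinite.

**Other reference processes.** Consider the reference $dX_t=(\lambda_tX_t+\mu_t)dt+\sigma_tdB_t$, with continuous coefficients, $\lambda_t\in\mathbb R$ and $\sigma_t>0$. It is a time-dependent affine image of a deterministically time-changed Brownian motion. This transformation preserves bridges, the product form (1) and the class of lags. Both propositions therefore extend to such references, with the corresponding transition density and bridge drift in place of $q_1$ and $V$.

## 4 Bridge matching and least action

A *controlled process* is an adapted process
$$X_t=X_0+\int_0^tu_s\,ds+B_t$$
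on a filtered probability space, where $B$ is a Brownian motion for the filtration, $u$ is progressive, and $\int_0^1|u_t|dt<\infty$ almost surely. We write $\mathbb M$ for the underlying probability and also for the law of $X$.

When the energy is finite, $\beta$ minimizes $\frac12\mathbb E\int|u_t|^2dt$ among controlled processes with endpoint law $\Pi$ (Föllmer, 1985; Dai Pra, 1991; Lehec, 2013). Regression can only lower this energy. A matching that preserves the coupling must then be the minimizer itself. For a general coupling both energies are infinite, and we need a substitute.

**A Lagrangian with finite action.** Let $R\ge2$ and $\rho=\kappa R$, where $\kappa\ge2$ depends only on $d$ and is fixed in Appendix D.1. For real arguments, set
$$\omega(\xi,\lambda)=\chi\Big(\frac{\xi}{4\rho}\Big)\chi\Big(\frac\lambda\rho\Big),\qquad \ell(t,z,v)=\frac12\int_{\mathbb R}|v-\lambda|\,\omega(z-t\lambda,\lambda)\,d\lambda.$$
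With $dn$ the uniform probability on the unit sphere of $\mathbb R^d$, define
$$L_R(t,z,v)=d\int\ell(t,n\cdot z,n\cdot v)\,dn,\qquad \mathcal A_R(\mathbb M)=\mathbb E_{\mathbb M}\int_0^1L_R(t,X_t,u_t)\,dt.$$

For a smooth real path, the integral of $\ell$ counts its crossings of the lines $t\mapsto\xi+t\lambda$, with weight $\omega/2$. Straight paths therefore minimize it. This is the construction of lengths from Crofton's formula that Busemann (1976) used for Hilbert's fourth problem.

The function $L_R$ is nonnegative and convex in $v$. It equals $\frac12|v|^2$ plus a constant when $|z|,|v|\le\rho$. For every coupling, $\mathcal A_R(\mathbb P)$, computed with the drift $\beta$, is finite (Appendix A).

**Proposition 3.** *Let $\Pi$ be any coupling, and consider a controlled process with $\mathbb M_{0,1}=\Pi$. Then*
$$\liminf_{j\to\infty}\ \frac1j\sum_{k=j}^{2j-1}\big[\mathcal A_{2^k}(\mathbb M)-\mathcal A_{2^k}(\mathbb P)\big]\ \ge\ H:=\frac12\,\mathbb E_{\mathbb M}\int_0^1|u_t-\beta_t(X_0,X_t)|^2dt\ \in[0,\infty].$$

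*Outline of the proof.* Up to a function of time, $\log h=|z-x|^2/2t+\log p$. We replace the first term by the least $L_R$-action from $x$ to $z$, and we smooth and truncate the second. This gives a bounded approximate solution of the Hamilton–Jacobi–Bellman equation for $L_R$. Its error can be of order $\log R$ at a single scale, but is bounded on average over dyadic scales. This proves the claim when $H=\infty$. When $H<\infty$ we have $\mathbb M\ll\mathbb P$, and this extra information shows that the averaged error vanishes. The full argument is in Appendix D.

**Arbitrary memory.** The inequality also applies to drifts that retain other features of the past, such as running averages or extrema. If such a model mimics the training drift, it can preserve the coupling only by reproducing the entire mixture of bridges.

**Corollary 4.** *Let $\sigma(X_t)\subset\mathcal G_t\subset\mathcal F_t$ be $\sigma$-fields. Consider a controlled process such that, for almost every $t$, the pair $(X_t,u_t)$ has the law of $(X_t,\mathbb E_{\mathbb P}[V_t|\mathcal G_t])$ under $\mathbb P$. Then*
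$$\mathcal A_R(\mathbb M)\le\mathcal A_R(\mathbb P)\quad\text{for all }R\ge2.\tag{4}$$
*If moreover $\mathbb M_{0,1}=\Pi$, then $\mathbb M=\mathbb P$.*

*Proof.* We have $\mathbb E_{\mathbb P}[V_t|\mathcal G_t]=\mathbb E_{\mathbb P}[\beta_t|\mathcal G_t]$, so (4) is Jensen's inequality. If $\mathbb M_{0,1}=\Pi$, Proposition 3 gives $H=0$, and Lemma 6 gives $\mathbb M=\mathbb P$. ∎

## 5 Related work

**Fixed points of bridge matching.** The closest result is that of De Bortoli et al. (2023). It uses the Pythagorean identity of Shi et al. (2023) and the description of Markov mixtures of bridges in Léonard, Rœlly and Zambrini (2014). Convergence of iterated bridge matching was proved by Shi et al. (2023) and Peluchetti (2023). Gentiloni Silveri, Conforti and Durmus (2025) obtained exponential rates for strongly or weakly log-concave marginals and long time horizons. These results concern drifts without delay and work with finite relative entropies. We know of no earlier characterization for the continuous-time procedure with arbitrary marginals, or for the delayed procedure under any assumptions.

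**Deterministic matching.** The use of Jensen's inequality in (4) comes from rectified flow (Liu, Gong and Liu, 2023). Without noise, fixed points need not be optimal. See Hertrich, Chambolle and Delon (2025) for counterexamples, and Chambolle and Hertrich (2026) for a weak formulation and its limit points.

**Mimicking theorems.** Markovian projection goes back to Gyöngy (1986). Brunick and Shreve (2013) extended it to functionals of the path, assuming an integrable drift. Existence in Proposition 1 is deduced from their theorem. What we add is the identification of the two-point regression with a window regression, the removal of integrability, and uniqueness.

**Transport with infinite cost.** McCann (1995) showed that the monotone transport map exists and is unique without moment assumptions. Ghosal, Nutz and Bernton (2022) proved the entropic analogue, which supplies (1). Proposition 3 gives a dynamic variational principle at the same level of generality.

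## 6 Examples

**Finite paired data.** Let $\Pi$ be uniform on pairs $(x_i,y_i)$, $i=1,\dots,m$, where $m\ge2$, the $x_i$ are distinct and the $y_i$ are distinct. The coupling (1) charges every pair $(x_i,y_{i'})$, so $\Pi\neq\Pi^\star$. For each $\alpha>0$, delayed matching therefore outputs a wrong pair with positive probability. By the Wasserstein bound in Section 3, this probability is $O(\sqrt\alpha)$.

**Heavy tails.** Let $X_0$ have the isotropic Cauchy law on $\mathbb R^2$. Let $X_1=OX_0+G$, where $O$ is a quarter turn and $G$ is an independent standard Gaussian. Then $\mathbb E|X_1-X_0|=\infty$, so every controlled process with these endpoints has infinite energy. The interaction term in the log-density of $\Pi$ is $y\cdot Ox$, whereas (1) requires $y\cdot x$. By Proposition 2, no finite sequence of matchings reproduces $\Pi$.

## 7 Discussion

For every coupling, conditioning on $X_{\alpha t}$ preserves the training paths on the windows $[\alpha t,t]$. It preserves the endpoint law exactly when $\alpha=0$ or the coupling is the Schrödinger bridge.

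Three questions are not addressed here. The proof uses the straight mean paths of Brownian bridges, so it does not cover reference processes with nonlinear drift. For very irregular couplings, we have not excluded solutions of (3) with the wrong window laws, since the drift may be singular at time $0$. Finally, Proposition 2 rules out cycles of the iterated procedure but does not assert that the iterates converge.

## Organization of the appendix

Appendix A contains three lemmas on mixtures of bridges. Propositions 1, 2 and 3 are proved in Appendices B, C and D. The proof of Proposition 3 uses only Appendix A.

## A Basics on mixtures of bridges

**Lemma 5.** *Let $Z=2\sup_t|\zeta_t|+\int_0^1|\zeta_t|(1-t)^{-1}dt$, which is $\mathbb P$-integrable. For every unit vector $n$ and every $R>0$,*
$$\int_0^1|n\cdot V_t|\,\mathbf 1_{\{|n\cdot X_t|\le R\}}\,dt\le2R+Z.$$

*Proof.* We have $|n\cdot V_t|\le|n\cdot U|+|\zeta_t|/(1-t)$. If $|n\cdot X_t|\le R$, then $|n\cdot(X_0+tU)|\le R+\sup|\zeta|$. This holds on a set of times of length at most $2(R+\sup|\zeta|)/|n\cdot U|$. Integrability of $Z$ follows from $\mathbb E|\zeta_t|\le\sqrt{d\gamma_t}$. ∎

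Taking coordinate vectors for $n$ gives $\mathbb E_{\mathbb P}\int_0^1|V_t|\mathbf 1_{\{|X_t|\le R\}}dt<\infty$. By Jensen's inequality the same holds for $\beta$. Thus $\int_0^1|\beta_t|dt<\infty$ almost surely, and $\mathbb P$ is a controlled process on all of $[0,1]$ with drift $\beta$.

Moreover, $\ell(t,z,v)\le2\rho(|v|+2\rho)\mathbf 1_{\{|z|\le10\rho\}}$. Lemma 5 then gives
$$\mathcal A_R(\mathbb P)\le\mathbb E_{\mathbb P}\int_0^1L_R(t,X_t,V_t)\,dt<\infty.$$

**Lemma 6.** *In the setting of Proposition 3, $\mathrm{KL}(\mathbb M|\mathbb P)\le H$.*

*Proof.* Assume $H<\infty$ and fix $\delta\in(0,1/2)$. For each $x$, the function $h$ is smooth and positive, and $h_s(x,z)=\int q_{t-s}(z,z')h_t(x,z')dz'$ for $s<t$. Hence, from any starting point, the equation
$$dY_t=\beta_t(x,Y_t)\,dt+dB_t$$
has a unique nonexploding strong solution on $[\delta,1-\delta]$. Its law is an $h$-transform, and so a mixture of Brownian bridges. Let $\mathbb S$ be the law of $Y$ when $(x,Y_\delta)$ is distributed as $(X_0,X_\delta)$ under $\mathbb M$.

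Let $\tau_j$ be the first time at which $\int_\delta^t|u-\beta|^2$ reaches $j$. Let $X^j$ follow $X$ until $\tau_j$ and solve the equation above, with $x=X_0$, afterwards. Girsanov's theorem removes the extra drift $(u-\beta)\mathbf 1_{[\delta,\tau_j]}$ at an entropy cost of at most $H$. Hence $\mathrm{KL}(\mathrm{Law}(X^j)|\mathbb S)\le H$ on $[\delta,1-\delta]$.

Since $X^j=X$ with probability tending to one, lower semicontinuity gives the same bound for $X$. By the chain rule, the bound persists when $\mathbb S$ is replaced by the mixture of Brownian bridges on $[\delta,1-\delta]$ with endpoint law $\mathbb M_{\delta,1-\delta}$.

Extend paths by constants and let $\delta\to0$. The two measures converge weakly to $\mathbb M$ and $\mathbb P$. Joint lower semicontinuity of relative entropy finishes the proof. ∎

**Lemma 7.** *Suppose that $\mathbb M\ll\mathbb P$ and $\mathbb M_{0,1}=\Pi$. Let $\mathcal H_\delta=\sigma(X_t:t\in[0,\delta]\cup[1-\delta,1])$. The total variation distance between $\mathbb M$ and $\mathbb P$ on $\mathcal H_\delta$ tends to $0$ as $\delta\to0$.*

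*Proof.* Under $\mathbb P$, given $\mathcal H_\delta$, the missing piece of the path is a Brownian bridge from $X_\delta$ to $X_{1-\delta}$. Hence $\mathbb E_{\mathbb P}[F|\mathcal H_\delta]\to\mathbb E_{\mathbb P}[F|X_0,X_1]$ in $L^1$ for bounded continuous $F$. By density this holds for all $F\in L^1(\mathbb P)$. For $F=d\mathbb M/d\mathbb P$ the limit is $1$. ∎

## B Proof of Proposition 1

We use Theorem 3.6 of Brunick and Shreve (2013), which we now state. Let $E$ be a Polish space. An *updating function* $\Phi$ maps a point $e\in E$ and a continuous path $y:[0,\infty)\to\mathbb R^d$ with $y(0)=0$ to a continuous $E$-valued path. It must satisfy $\Phi_0(e,y)=e$, its values up to time $t$ must depend on $y$ only through $y|_{[0,t]}$, and
$$\Phi_{t+s}(e,y)=\Phi_s\big(\Phi_t(e,y),\,y(t+\cdot)-y(t)\big).$$

Let $\Phi$ be a continuous updating function. Let $Y$ be an Itô process whose drift and covariance are integrable for $dt\otimes d\mathbb P$ on bounded time intervals. Let $\mathsf Z=\Phi(\mathsf Z_0,Y-Y_0)$ for an initial random state $\mathsf Z_0$. The theorem provides an Itô process $\widehat Y$ and a process $\widehat{\mathsf Z}=\Phi(\widehat{\mathsf Z}_0,\widehat Y-\widehat Y_0)$ such that $\widehat{\mathsf Z}_t$ has the law of $\mathsf Z_t$ for every $t$. For almost every $t$, the drift and covariance of $\widehat Y$ are the conditional expectations of those of $Y$ given $\mathsf Z_t$, evaluated at $\widehat{\mathsf Z}_t$.

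**The window is an updating function.** Put $[s]_\tau=(s\vee a(\tau))\wedge\tau$. Let $E$ be the closed set of pairs $(\tau,\varphi)\in[0,1]\times\mathrm C([0,1],\mathbb R^d)$ such that $\varphi(s)=\varphi([s]_\tau)$ for all $s$. Define
$$\Phi_t\big((\tau,\varphi),y\big)=\Big(\tau',\ s\mapsto\varphi([s]_{\tau'})+y\big(([s]_{\tau'}-\tau)^+\big)\Big),\qquad\tau'=(\tau+t)\wedge1.$$
This map appends $y$ at time $\tau$ and forgets the path before $a(\tau')$. It is continuous and nonanticipating. The composition rule holds because $a$ is nondecreasing, so a forgotten piece is never needed again.

**Existence.** Let $f=\arctan$, applied to each coordinate, and let $Y_t=f(X_{t\wedge1})$ under $\mathbb P$. For $t<1$, its $i$-th coordinate has drift $f'(X^i_t)V^i_t+\frac12f''(X^i_t)$, and its covariance is $\mathrm{diag}(f'(X_t^i)^2)$. By Lemma 5,
$$\int_0^1f'(X^i_t)|V^i_t|\,dt\le\sum_{k\ge0}4^{1-k}(2^{k+1}+Z),$$
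which is integrable.

Apply the theorem with $\mathsf Z_0$ equal to the pair formed by time $0$ and the constant path $Y_0$. Choose $\widehat Y_0$ to be the corresponding constant in $\widehat{\mathsf Z}_0$. Then every window of $\widehat Y$ has the same law as that of $Y$. In particular, $\widehat X_t=\tan\widehat Y_t$ is almost surely defined for each fixed $t$.

Under $\mathbb P$, given $(X_{a(t)},X_t)$, the window is independent of $X_1$. Conditioning $V_t$ on the window therefore gives $v^a_t$. It follows that $\widehat Y^i$ has drift
$$f'(\widehat X^i_t)\,v^{a,i}_t(\widehat X_{a(t)},\widehat X_t)+\tfrac12f''(\widehat X^i_t),$$
and $\widehat Y$ has covariance $\mathrm{diag}(f'(\widehat X^i_t)^2)$.

It remains to exclude explosion. For $R\ge1$, the function $1-\chi(R^{-1}\tan y)$ on $(-\pi/2,\pi/2)$ extends smoothly by $1$ to $\mathbb R$. Apply Itô's formula to this function of $\widehat Y^i$. Doob's inequality, the equality of window laws and Jensen's inequality bound the probability that $|\widehat Y^i|$ reaches $\pi/2$ by
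$$\Pi_0(|x|>R)+\frac CR\,\mathbb E_{\mathbb P}\int_0^1|V^i_t|\,\mathbf 1_{\{R\le|X^i_t|\le2R\}}\,dt+\frac CR.$$
By Lemma 5, the middle term is at most $C\,\mathbb E_{\mathbb P}[(4+Z)\mathbf 1_{\{\sup_t|X_t|\ge R\}}]$. All three terms tend to $0$ as $R\to\infty$.

Thus $\widehat X$ is continuous on $[0,1]$. Itô's formula and Lévy's characterization show that it solves (3).

**Uniqueness.** Let $G_t(x,y;z',z)$ be the Gaussian density of $(X_{a(t)},X_t)$ given the endpoints $(x,y)$. If $a(t)=t$, use the density of $X_t$ alone. By Bayes' formula,
$$v^a_t(z',z)=\frac{\int(y-z)\,G_t\,d\Pi}{(1-t)\int G_t\,d\Pi}.$$
Restrict $t$ to a compact subset of $(0,1)$ and $(z',z)$ to a ball. There the denominator is continuous and positive. Both $G_t$ and its gradient in $(z',z)$ are bounded by $Ce^{-c|x+t(y-x)|^2}$, with constants depending on these sets. Also,
$$|y-z|\le|y-x|+|x+t(y-x)|+|z|,\qquad\int_{\mathbb R}|y-x|\,e^{-c|x+t(y-x)|^2}dt\le\sqrt{\pi/c}.$$
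Hence $v^a_t$ is bounded and Lipschitz on the ball, with constants that are integrable in $t$.

Gronwall's lemma now gives pathwise uniqueness for (3) on $[\delta,1)$, given the initial segment on $[a(\delta),\delta]$. By the Yamada–Watanabe argument, the law of this segment determines the law on $[\delta,1]$. The law of the segment is prescribed, and $\delta>0$ is arbitrary. ∎

## C Proof of Proposition 2

Suppose first that $\Pi=\Pi^\star$. By (1) and (2), for $\Pi_0$-almost every $x$,
$$h_t(x,z)=f_0(x)\int q_{1-t}(z,y)f_1(y)\,\Pi_1(dy).$$
So $\beta_t(x,z)$ does not depend on $x$, and the tower property gives $v^a=\beta$. Thus $\mathbb P$ solves (3), and $\mathbb M^a=\mathbb P$ by Proposition 1.

For the converse we prove the statement on cycles, which contains the case $m=1$. Let $\mathbb P^i$ be the mixture of bridges of $\Pi^i$, and let $\mathbb M^i$ be the matching of $\Pi^i$ with lag $a_i$. By Proposition 1 and (4), $\mathcal A_R(\mathbb M^i)\le\mathcal A_R(\mathbb P^i)<\infty$. Since $\mathbb P^m=\mathbb P^0$,
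$$\sum_{i=0}^{m-1}\big[\mathcal A_R(\mathbb M^i)-\mathcal A_R(\mathbb P^{i+1})\big]\le0\qquad\text{for every }R\ge2.$$
The measure $\mathbb M^i$ has endpoint law $\Pi^{i+1}$, so Proposition 3 applies to each summand. All the corresponding quantities $H$ must vanish.

Take $i=m-1$. Lemma 6 gives $\mathbb M^{m-1}=\mathbb P$. Write $a=a_{m-1}$, and let $v$ be the drift of $\mathbb M^{m-1}$. Since $H=0$, there is a time $t\in(0,1)$ such that
$$\beta_t(X_0,X_t)=v_t(X_{a(t)},X_t)\qquad\mathbb P\text{-almost surely}.$$

Given $X_0=x$, the pair $(X_{a(t)},X_t)$ has a positive Lebesgue density. If $a(t)=t$, the same holds for $X_t$ alone, and we drop the variable $z'$ below. Hence, for $\Pi_0$-almost every $x$, we have $\beta_t(x,z)=v_t(z',z)$ for almost every $(z',z)$.

Fix one such point $x_*$. By continuity in $z$, $\beta_t(x,\cdot)=\beta_t(x_*,\cdot)$ for almost every $x$. Therefore
$$h_t(x,\cdot)=f_0(x)\,h_t(x_*,\cdot),\qquad f_0(x)=h_t(x,0)/h_t(x_*,0)>0.$$

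The quotient $h_t(x,z)/q_{1-t}(z,0)$ is the Laplace transform, at $z/(1-t)$, of the measure $e^{-|y|^2/2(1-t)}\pi_x(dy)/q_1(x,y)$. It is finite everywhere, so it determines this measure. Consequently,
$$\pi_x(dy)=f_0(x)\,q_1(x,y)\,\vartheta(dy),\qquad\vartheta(dy)=\pi_{x_*}(dy)/q_1(x_*,y).$$
Integrating in $x$ gives $\Pi_1=F\vartheta$, where $F(y)=\int f_0(x)q_1(x,y)\Pi_0(dx)$ is positive and $\vartheta$-almost everywhere finite. Thus $\Pi$ has the form (1) with $f_1=1/F$, and $\Pi=\Pi^\star$. ∎

## D Proof of Proposition 3

Throughout, $R\ge2$ and $\varepsilon=R^{-2}$. Constants $C$ depend only on $d$ and the fixed function $\chi$. Inside expectations, functions of $(t,x,z)$ are evaluated at $(t,X_0,X_t)$. They need only be measurable in $x$, since $X_0$ is a frozen parameter in Itô's formula.

### D.1 The entropy term

Set
$$b=\frac{z-x}{t},\qquad s=\nabla\log p=\beta-b.$$
Since $p=q_th$ and $\partial_th+\frac12\Delta h=0$, we have
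$$\partial_tp+b\cdot\nabla p+\frac dt\,p+\frac12\Delta p=0.\tag{5}$$
Under $\mathbb P$ we have $V_t-b=-\zeta_t/\gamma_t$. Jensen's inequality gives
$$\mathbb E_{\mathbb P}|s|^4\le C\gamma_t^{-2}.\tag{6}$$

Let $G$ be an independent random vector with density proportional to $e^{-|\cdot|}$. Put
$$\tilde p_t(x,z)=\mathbb E\,p_t(x,z-tG/R),\qquad\tilde s=\nabla\log\tilde p.$$
This is the function $p$ for the coupling $\mathrm{Law}(X_0,X_1+G/R)$, so it also solves (5). It is the convolution of the conditional law of $X_t$ with a density proportional to $e^{-R|\cdot|/t}$. Hence it extends continuously to $t=1$, and
$$\tilde p\le C(R/t)^d,\qquad|\tilde s|\le R/t.\tag{7}$$

For $t\ge\varepsilon$ define
$$m_t=\frac1{(Rt)^d\,R^2t},\qquad\theta=\frac{m}{\tilde p+m},\qquad\psi=\log\big(t^{d/2}(\tilde p+m)\big),\qquad S=\nabla\psi=(1-\theta)\tilde s.$$

**Lemma 8.** *For $t\in[\varepsilon,1)$ we have $(1+|\psi|)^2\le CR^2t$, $|S|\le CR$, and*
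$$\partial_t\psi+b\cdot S+\frac12\Delta\psi=-\frac12|S|^2-\frac d{2t}-\frac\theta t.\tag{8}$$

*Proof.* Equation (8) follows from (5) for $\tilde p$ and from $m'+dm/t=-m/t$.

We have $t^{d/2}m=(R^2t)^{-d/2-1}\le1$. For $t\le1/2$, $t^{d/2}\tilde p\le(t/2\pi\gamma_t)^{d/2}\le1$. For $t\ge1/2$, (7) gives $\tilde p\le CR^d$. In both cases $|\psi|\le C(1+\log(R^2t))$, which implies the first bound.

For $t\ge1/2$, (7) gives $|S|\le2R$. For $t\le1/2$, write $\tilde p=\int q_{\gamma_t}(y,z)\nu(dy)$ with $\nu$ a probability measure. Then $\tilde s$ is the mean of $(y-z)/\gamma_t$ under the probability $q_{\gamma_t}(y,z)\nu(dy)/\tilde p$. By Jensen's inequality,
$$e^{\gamma_t|\tilde s|^2/2}\le\frac1{(2\pi\gamma_t)^{d/2}\tilde p}\le\frac1{t^{d/2}\tilde p}=\frac{e^{-\psi}}{1-\theta}.$$
Since $(1-\theta)^2\log\frac1{1-\theta}\le1$, we obtain $|S|^2\le2(1+|\psi|)/\gamma_t\le CR^2$. ∎

Next define
$$N=\sqrt{|x|^2+|b|^2},\qquad w=\chi(N/R),\qquad\eta=\frac RN\,\mathbf 1_{\{N\ge R\}},\qquad g=\nabla(w\psi)=wS+\psi\nabla w.$$
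The derivatives of $w$ vanish outside $\{R\le N\le2R\}$, and $\eta\ge1/2$ on this set. Moreover,
$$\partial_tw+b\cdot\nabla w=0,\qquad|\Delta w|\le\frac{C}{(Rt)^2},\qquad|\nabla w|^2\le\frac{C\,w(1-w)}{(Rt)^2}.\tag{9}$$
The last bound uses Glaeser's inequality $(\varphi')^2\le2\|\varphi''\|_\infty\varphi$ for nonnegative $\varphi$, applied to $\chi$ and $1-\chi$.

Lemma 8 and (9) give
$$|g|\le|S|+Ct^{-1/2}\le C_0R,\qquad g=0\ \text{ if }N>2R.\tag{10}$$
Nothing so far depends on $\kappa$. We now fix $\kappa=C_0+2$.

### D.2 The cost term

Write $L(v)=L_R(t,z,v)$. Differentiating $\ell$ gives $|\nabla_vL|\le CR$ and $\nabla_v^2L=W(z-tv,v)$, where
$$W(\xi,v)=d\int nn^{\top}\,\omega(n\cdot\xi,n\cdot v)\,dn.$$
This matrix satisfies
$$0\preceq W\preceq\mathrm{Id},\qquad W=\mathrm{Id}\ \text{ if }|\xi|\le4\rho\text{ and }|v|\le\rho,\qquad\operatorname{tr}W(\xi,v)\le\frac{CR}{|(\xi,v)|}.\tag{11}$$
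The last bound holds because $\{n:|n\cdot y|\le8\rho\}$ has measure at most $C\rho/|y|$.

The Bregman divergence
$$D(u,r)=L(u)-L(r)-\nabla_vL(r)\cdot(u-r)$$
is therefore convex and $CR$-Lipschitz in $u$, and
$$0\le D(u,r)\le\min\big(\tfrac12|u-r|^2,\ CR|u-r|\big).\tag{12}$$

Let $\bar\omega(\xi,\lambda)=\int_0^\xi\omega(\xi',\lambda)d\xi'$. For $\delta\in\{0,\varepsilon\}$, put $b^\delta=(z-x)/(t+\delta)$ and
$$k^\delta(t,x,z)=\frac12\int\big|\bar\omega(z-t\lambda,\lambda)-\bar\omega(x+\delta\lambda,\lambda)\big|\,d\lambda,\qquad c^\delta(t,x,z)=d\int k^\delta(t,n\cdot x,n\cdot z)\,dn.$$
Here $k^\delta$ has real arguments.

**Lemma 9.** *The functions $c^\delta$ are bounded, and $|c^\varepsilon-c^0|\le C$. For $t+\delta>0$,*
$$\nabla c^\delta=\nabla_vL(b^\delta),\qquad(\partial_t+b^\delta\cdot\nabla)c^\delta=L(b^\delta),\qquad\Big|\Delta c^\delta-\frac{\operatorname{tr}W(z-tb^\delta,b^\delta)}{t+\delta}\Big|\le C\,\mathbf 1_{\{|z|>2\rho\}}.$$

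*Proof.* It suffices to treat $k^\delta$ and then integrate over $n$. Only $|\lambda|\le2\rho$ contributes. The function $\bar\omega$ is bounded, nondecreasing and $1$-Lipschitz in $\xi$. Thus $k^\delta$ is bounded and $|k^\varepsilon-k^0|\le C\varepsilon\rho^2\le C$.

The two first arguments of $\bar\omega$ differ by $(t+\delta)(b^\delta-\lambda)$. The difference inside the absolute value therefore has the sign of $b^\delta-\lambda$ and vanishes at $\lambda=b^\delta$. Hence
$$\partial_zk^\delta=\frac12\int\operatorname{sgn}(b^\delta-\lambda)\,\omega(z-t\lambda,\lambda)\,d\lambda,\qquad\partial_tk^\delta=-\frac12\int\lambda\operatorname{sgn}(b^\delta-\lambda)\,\omega(z-t\lambda,\lambda)\,d\lambda.$$
This gives the two identities. Differentiating once more,
$$\partial_z^2k^\delta=\frac{\omega(z-tb^\delta,b^\delta)}{t+\delta}+\frac12\int\operatorname{sgn}(b^\delta-\lambda)\,\partial_\xi\omega(z-t\lambda,\lambda)\,d\lambda.$$
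The last integral is bounded by $C$. It vanishes when $|z|\le2\rho$, since then $|z-t\lambda|\le4\rho$. ∎

### D.3 An approximate verification identity

Define a test function $\Psi$ and a velocity $r$ by
$$(\Psi,r)=(c^\varepsilon,\ b^\varepsilon)\ \text{ for }t<\varepsilon,\qquad(\Psi,r)=(c^0+w\psi,\ b+g)\ \text{ for }t\ge\varepsilon.$$
The function $\Psi$ is bounded, and it is continuous at $t=1$. By Lemmas 8 and 9, its jump $\Lambda=\Psi_\varepsilon-\Psi_{\varepsilon-}$ satisfies $|\Lambda|\le C$. On each of the two time intervals, define the residual
$$e=(\partial_t+r\cdot\nabla+\tfrac12\Delta)\Psi-L(r).$$

**Lemma 10.** *We have $\nabla\Psi=\nabla_vL(r)$ and $|e|\le CR^2$. For $t\in[\varepsilon,1)$,*
$$-\frac{w\theta}t-w(1-w)|S|^2-\mathcal E\ \le\ e\ \le\ \mathcal E,\qquad\mathcal E=C\Big(\frac\eta t+\mathbf 1_{\{|z|\ge R\}}\Big).\tag{13}$$

*Proof.* For $t<\varepsilon$, Lemma 9 gives the gradient formula and $e=\frac12\Delta c^\varepsilon$. Hence $|e|\le CR^2$.

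Let $t\ge\varepsilon$. If $g\ne0$, then $N\le2R$. In that case $|z|\le2\rho$, and $|b|,|r|\le\rho$ by (10). By (11), $L$ has Hessian $\mathrm{Id}$ on the segment from $b$ to $r$. So in all cases
$$\nabla\Psi=\nabla_vL(b)+g=\nabla_vL(r),\qquad(\partial_t+r\cdot\nabla)c^0=L(b)+g\cdot\nabla_vL(b)=L(r)-\tfrac12|g|^2.$$
By (8) and (9),
$$(\partial_t+r\cdot\nabla+\tfrac12\Delta)(w\psi)=-w\Big(\frac12|S|^2+\frac d{2t}+\frac\theta t\Big)+|g|^2+\nabla w\cdot S+\frac12\psi\Delta w.$$
Adding these and expanding $\frac12|g|^2$ yields
$$e=-\frac{w\theta}t-\frac12w(1-w)|S|^2+(1+w\psi)\,\nabla w\cdot S+\frac12\Big[\Delta c^0-\frac{d\,w}{t}+\psi^2|\nabla w|^2+\psi\Delta w\Big].$$

If $N<R$, then $\operatorname{tr}W(x,b)=d$ and $w=1$. If $N\ge R$, then both $\operatorname{tr}W(x,b)$ and $w$ are at most $C\eta$. By Lemmas 8 and 9 and (9), the bracket is thus bounded in absolute value by $C(\eta/t+\mathbf 1_{\{|z|\ge R\}})$.

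Young's inequality, (9) and Lemma 8 give
$$|(1+w\psi)\,\nabla w\cdot S|\le\tfrac12w(1-w)|S|^2+C\eta/t.$$
This proves (13), which implies $|e|\le CR^2$. ∎

The gradient formula gives, for every $u\in\mathbb R^d$,
$$(\partial_t+u\cdot\nabla+\tfrac12\Delta)\Psi=L(u)-D(u,r)+e.$$
Apply Itô's formula on the two time intervals. The functions $\Psi,\nabla\Psi,e,\Lambda$ are bounded, and $L,D\ge0$. For any controlled process we obtain
$$\mathcal A_R(\mathbb M)=\mathbb E_{\mathbb M}\big[\Psi_1(X_0,X_1)-\Psi_0(X_0,X_0)\big]+\mathbb E_{\mathbb M}\Big[\int_0^1\big(D(u,r)-e\big)dt-\Lambda\Big],\tag{14}$$
where both sides may be $+\infty$. The first term depends only on the endpoint law.

### D.4 Estimates under the mixture of bridges

Fix $K\ge1$ and assume $R^2\ge4K$. Split time into
$$I=[0,K\varepsilon]\cup[1-K\varepsilon,1],\qquad J=(K\varepsilon,1-K\varepsilon).$$

**Lemma 11.** *As $R\to\infty$,*
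$$\mathbb E_{\mathbb P}\int_J\big(D(\beta,r)-e\big)dt\le C\,\mathbb E_{\mathbb P}\int_J\eta\Big(|s|^2+\frac1t\Big)dt+\frac C{\sqrt K}+o(1).$$

*Proof.* We first show that, on $J$,
$$D(\beta,r)-e\le C\Big[|s-\tilde s|^2+\big(\theta\,\mathbf 1_{\{N\le2R\}}+\eta\big)\Big(|s|^2+\frac1t\Big)+\mathbf 1_{\{|z|\ge R\}}\Big].\tag{15}$$
By (13), it suffices to bound $D(\beta,r)+w(1-w)|S|^2$. Note that $\beta-r=s-g$.

- If $N<R$, then $w=1$ and $|s-g|=|s-S|\le|s-\tilde s|+\theta|s|$. Apply (12).
- If $R\le N\le2R$, then $\eta\ge1/2$. By (10), $|s-g|^2+|S|^2\le C(|s|^2+|s-\tilde s|^2+1/t)$. Apply (12).
- If $N>2R$, then $w=0$ and $r=b$. When $|s|\le N/4$, the points $(x-\tau ts,b+\tau s)$ with $\tau\in[0,1]$ have norm at least $N/2$. Taylor's formula and (11) then give $D(\beta,b)\le C\eta|s|^2$. When $|s|>N/4$, (12) gives $D(\beta,b)\le CR|s|\le C\eta|s|^2$.

This proves (15). We now integrate its terms.

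Expand the Gaussian kernel and use Jensen's inequality with $\mathbb EG=0$. This gives
$$\mathbb E\,q_{\gamma_t}(y,z-tG/R)\ge q_{\gamma_t}(y,z)\exp\Big(-\frac{t^2\,\mathbb E|G|^2}{2R^2\gamma_t}\Big).$$
Hence, on the closure of $J$,
$$\log(p/\tilde p)\le C/K.\tag{16}$$

Both $p$ and $\tilde p$ solve (5). Under $\mathbb P$, Itô's formula therefore gives
$$d\log(p/\tilde p)=\tfrac12|s-\tilde s|^2dt+(s-\tilde s)\cdot dB_t.$$
The stochastic integral is a martingale on $J$ by (6) and (7). At each endpoint of $J$, $\mathbb E_{\mathbb P}\log(p/\tilde p)$ is a relative entropy, so it lies in $[0,C/K]$ by (16). Thus
$$\mathbb E_{\mathbb P}\int_J|s-\tilde s|^2dt\le C/K.$$

By (16) we also have $p\theta\le Cm_t$. The set $\{z:N\le2R\}$ has volume at most $C(Rt)^d$. Hence $\mathbb E_{\mathbb P}[\theta\mathbf 1_{\{N\le2R\}}]\le C/(R^2t)$. Using $\theta\le1$, the Cauchy–Schwarz inequality and (6), we get
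$$\mathbb E_{\mathbb P}\int_J\theta\,\mathbf 1_{\{N\le2R\}}\Big(|s|^2+\frac1t\Big)dt\le\int_J\frac{C\,dt}{R\sqrt t\,\gamma_t}\le\frac C{\sqrt K}+\frac{C\log R}R.$$

The last term of (15) contributes at most $C\,\mathbb P(\sup_t|X_t|\ge R)=o(1)$. ∎

Define the path functionals
$$\Xi=\int_ID(\beta,r)\,dt,\qquad\Upsilon=\int_Ie\,dt+\Lambda.$$
Both are $\mathcal H_{K\varepsilon}$-measurable, and $|\Upsilon|\le CK$ by Lemma 10.

**Lemma 12.** *We have $\|\Xi\|_{L^2(\mathbb P)}\le CK$.*

*Proof.* For $t\ge\varepsilon$, (10) and (12) give $D(\beta,r)\le CR(|s|+R)$. By (6), this part of $\Xi$ has $L^2$ norm at most $CR\int_I(\gamma_t^{-1/2}+R)dt\le CK$.

For $t<\varepsilon$ we first bound $D(V,r)$ path by path. Let $Z_*=R\sup_{t\le\varepsilon}|\zeta_t|$, so that $\|Z_*\|_2\le C$. On this interval,
$$r=\frac{tU+\zeta_t}{t+\varepsilon},\qquad\Big|r-\frac{tU}{t+\varepsilon}\Big|\le RZ_*,\qquad|V_t-U|\le RZ_*.$$

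Write $D(V,r)=d\int D_n\,dn$, where $D_n$ is the Bregman divergence of $\ell(t,n\cdot X_t,\cdot)$ at $(n\cdot V_t,n\cdot r)$. Then
$$D_n\le CR\big(|n\cdot U|+2RZ_*\big).$$
Suppose that $t|n\cdot U|>2\varepsilon(2\rho+RZ_*)$. Then $n\cdot V_t$ and $n\cdot r$ lie in the same component of $\{|\lambda|>2\rho\}$. The function $\ell$ is affine in the velocity there, so $D_n=0$.

Consequently, $D_n$ is nonzero only for $t\le2\varepsilon(2\rho+RZ_*)/|n\cdot U|$, and
$$\int_0^\varepsilon D_n\,dt\le CR\big[2\varepsilon(2\rho+RZ_*)+2\varepsilon RZ_*\big]\le C(1+Z_*).$$
Therefore $\|\int_0^\varepsilon D(V,r)dt\|_2\le C$.

We pass from $V$ to $\beta$ by the Garsia–Neveu argument. Since $r$ is adapted, Jensen's inequality gives $D(\beta,r)\le\mathbb E_{\mathbb P}[D(V,r)|\mathcal F_t]$. For $T>0$, let $F_t$ be the integral of $D(\beta,r)\wedge T$ over $[0,t]$. Then
$$\mathbb E_{\mathbb P}F_\varepsilon^2=2\,\mathbb E_{\mathbb P}\int_0^\varepsilon F_t\,dF_t\le2\,\mathbb E_{\mathbb P}\int_0^\varepsilon F_t\,D(V,r)\,dt\le C\|F_\varepsilon\|_2.$$
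So $\|F_\varepsilon\|_2\le C$. Let $T\to\infty$. ∎

### D.5 Averaging over scales

Subtract (14) for $\mathbb P$ from (14) for $\mathbb M$. The endpoint terms cancel, leaving
$$\mathcal A_R(\mathbb M)-\mathcal A_R(\mathbb P)=T_1+T_2+T_3,$$
where
$$\begin{aligned}
T_1&=\mathbb E_{\mathbb M}\int_JD(u,r)\,dt,\\
T_2&=-\mathbb E_{\mathbb M}\int_Je\,dt-\mathbb E_{\mathbb P}\int_J\big(D(\beta,r)-e\big)dt,\\
T_3&=\mathbb E_{\mathbb M}\Big[\int_ID(u,r)\,dt-\Upsilon\Big]-\mathbb E_{\mathbb P}[\Xi-\Upsilon].
\end{aligned}$$
We write $\langle\cdot\rangle_j$ for the average over $R=2^k$ with $j\le k<2j$. This average plays the role of the classical logarithmic cutoff.

**The term $T_1$.** Fix $t\in(0,1)$ and $x,z,u$, and let $R\to\infty$. The function $p_t(x,\cdot)$ and its gradient are bounded and continuous, so $\tilde p\to p$ and $\tilde s\to s$. Also $\theta\to0$, and $N<R$ for large $R$. Hence $r\to\beta$. By (11), $D(u,r)\to\frac12|u-\beta|^2$. Fatou's lemma gives
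$$\liminf_{R\to\infty}T_1\ge H.\tag{17}$$

**The term $T_2$.** For $t\in(0,1)$, let $\Gamma_t$ be the event $\{N\ge\max(2^j,\sqrt{K/t})\}$. Suppose that $t\in J$ and $\eta\ne0$ at one of the scales in the average. Then $\Gamma_t$ occurs, and $16^{-j}\le t\le1-16^{-j}$.

The variable $N$ does not depend on $R$. The sum of $\eta$ over dyadic scales is therefore at most $\sum_{2^k\le N}2^k/N\le2$. Consequently,
$$\big\langle\eta\,\mathbf 1_J(t)\big\rangle_j\le\frac2j\,\mathbf 1_{\Gamma_t}\,\mathbf 1_{[16^{-j},\,1-16^{-j}]}(t),\qquad\int_{16^{-j}}^{1-16^{-j}}\frac{dt}{\gamma_t}\le2j\log16.$$
Use $e\le\mathcal E$ under $\mathbb M$. Use Lemma 11, the Cauchy–Schwarz inequality and (6) under $\mathbb P$. As $j\to\infty$, this gives
$$\langle T_2\rangle_j\ge-C\sup_t\mathbb M(\Gamma_t)-C\sup_t\mathbb P(\Gamma_t)^{1/2}-\frac C{\sqrt K}-o(1).\tag{18}$$

**The case $H=\infty$.** Take $K=1$. By (18), $\langle T_2\rangle_j$ is bounded below. By Lemma 12 and $D\ge0$, we have $T_3\ge-C$. The proposition then follows from (17).

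**The case $H<\infty$.** By Lemma 6, $\mathbb M\ll\mathbb P$. We use this to improve the bounds on $T_2$ and $T_3$.

Under $\mathbb P$ we have $N\le|X_0|+|U|+|\zeta_t|/t$. By Chebyshev's inequality,
$$\sup_t\mathbb P(\Gamma_t)\le\mathbb P\big(|X_0|+|U|\ge2^{j-1}\big)+\frac{4d}K.$$
This tends to $0$ when $j\to\infty$ and then $K\to\infty$. By absolute continuity, so does $\sup_t\mathbb M(\Gamma_t)$. Thus (18) yields
$$\liminf_{K\to\infty}\ \liminf_{j\to\infty}\ \langle T_2\rangle_j\ge0.\tag{19}$$

Now fix $K$. Since $D$ is $CR$-Lipschitz in its first argument, for every $T>0$,
$$\mathbb E_{\mathbb M}\int_ID(u,r)\,dt\ge\mathbb E_{\mathbb M}[\Xi\wedge T]-CR\,\mathbb E_{\mathbb M}\int_I|u-\beta|\,dt.$$
The subtracted term is at most $C\sqrt K\,\big(\mathbb E_{\mathbb M}\int_I|u-\beta|^2dt\big)^{1/2}$. It tends to $0$ as $R\to\infty$, because $H<\infty$.

The variable $\Xi\wedge T-\Upsilon$ is $\mathcal H_{K\varepsilon}$-measurable and bounded uniformly in $R$. By Lemma 7, its expectations under $\mathbb M$ and $\mathbb P$ differ by $o(1)$. By Lemma 12, $\mathbb E_{\mathbb P}[\Xi-\Xi\wedge T]\le CK^2/T$. Letting $R\to\infty$ and then $T\to\infty$, we find
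$$\liminf_{R\to\infty}T_3\ge0.\tag{20}$$

The sum $T_1+T_2+T_3$ does not depend on $K$. Combining (17), (19) and (20) gives
$$\liminf_{j\to\infty}\big\langle\mathcal A_R(\mathbb M)-\mathcal A_R(\mathbb P)\big\rangle_j\ge H.\qquad∎$$
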